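\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dmat}{\mathbf{d}}
\newcommand{\amat}{\mathbf{a}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Y}{\mathcal{Y}_n}
\newcommand{\pl}{\underline{\pi}}
\newcommand{\dht}{\widehat{\delta}^{HT}}
\newcommand{\dopt}{\widehat{\delta}^{opt}}
\newcommand{\dfp}{\widehat{\delta}^{FP}}
\newcommand{\dwls}{\widehat{\delta}^{FPW}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Regression Adjustment\\ without Root-$n$ Horvitz-Thompson Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
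For experiments of arbitrary design, the smallest variance among generalized regression estimators is known to be attainable when Horvitz-Thompson (HT) estimators are root-$n$ consistent. Can it be attained when they converge slowly, which is when adjustment has the most to offer? This paper gives a necessary and sufficient condition. Suppose that the number of covariates is bounded, that the infeasible optimal estimator is root-$n$ consistent, and that an overlap condition holds. Then some estimator attains the optimal variance if and only if the HT estimator is consistent, at any rate whatever. One explicit estimator, the fixed point of recursive regression adjustment, attains it whenever this is possible. It stays root-$n$ consistent even when the HT estimator is inconsistent. By contrast, the optimal estimators of Middleton (2018) can converge arbitrarily slowly. Also provided are a finite-sample bound for every design and any number of covariates, a matching minimax lower bound, and a variance bound estimator.
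\end{abstract}

\section{Introduction}

Regression adjustment in randomized experiments can be justified without a model for the outcomes. Responding to Freedman (2008), Lin (2013) did so for complete randomization, and Middleton (2018) carried the program to arbitrary designs. Middleton identified the fixed coefficient that minimizes the variance of a generalized regression estimator, as Montanari (1987) had done for surveys. The estimator that uses this unknown coefficient will be called the \emph{oracle}. Middleton's main result is that two feasible estimators, 3HT and 2R, have the oracle's asymptotic variance. It assumes that the estimated coefficient converges and that the HT estimators of the outcome and of every covariate are root-$n$ consistent.

Chang (2023) supplied lower-level conditions and extended optimal adjustment to nonlinear models. The rate in that theory is $(\|\dmat\|/n)^{1/2}$, where $\|\dmat\|$ is the largest eigenvalue of the covariance matrix of the HT weights, so root-$n$ conclusions require $\|\dmat\|$ to be bounded. In that regime adjustment improves the worst-case variance by at most a constant factor. Yet random saturation levels or common shocks to exposure can make a few eigenvalues diverge. If the covariates capture those directions, the oracle converges at a faster \emph{rate} than the HT estimator. A convergent coefficient is then not enough, because its error multiplies an imbalance much larger than $n^{-1/2}$.

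Gains in rate have been obtained for particular designs. Li and Wager (2022) and Lu, Li and Liu (2024) adjust for leading eigenvectors of a network under Bernoulli assignment. Recent optimality results likewise concern particular designs: Bernoulli designs with interference (Yu, Zhao and Liu, 2026) and two-sided designs (Sudijono et al., 2026). The closest antecedent of the estimator used here comes from survey sampling. Till\'e (1998, 1999) proposed weighting by inclusion probabilities conditional on the HT estimator of the covariates. Using a normal approximation, he arrived at an estimator close to Montanari's. Coquet and Lesage (2012) compute such probabilities by simulation. The idea of updating probabilities is taken from that work. What is new is the theory below, which needs no normality and does not require the update to approximate a true conditional probability.

This paper makes four contributions. First, it characterizes when the optimal variance can be attained (Theorem \ref{thm.main}). For bounded dimension, a root-$n$ oracle and an overlap condition, the requirement $\|\dmat\|=O(1)$ is replaced by $\|\dmat\|=o(n)$. This is also necessary, for each design sequence and against all estimators. It and the overlap condition both hold if correlations between different units' assignments tend uniformly to zero, however slowly (Corollary \ref{cor.weak}).

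Second, it bounds the distance to the oracle in finite samples, with no conditions on the design, the covariates or the outcomes (Theorem \ref{thm.finite}). The order of the bound cannot be improved (Theorem \ref{thm.minimax}).

Third, it gives a weighted least squares (WLS) version of the estimator, with confidence intervals that shrink at the faster rate.

Fourth, it shows that a new estimator is needed. Once $\|\dmat\|\gg\sqrt n$, both 3HT and 2R can lose root-$n$ consistency.

\subsection{Plan of the paper}

Section \ref{sec.framework} fixes notation, and Section \ref{sec.regression} expresses the oracle through a decomposition of the HT weights. Section \ref{sec.optimal} contains the estimator and the main results. Section \ref{sec.variance} treats WLS and variance bounds. Section \ref{sec.designs} works out two specific designs. Longer proofs are in Appendix \ref{app.proofs}.

\section{Framework}\label{sec.framework}

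This section recalls the stacked representation of Middleton (2018). Throughout, $|\cdot|$ is the Euclidean (for matrices, Frobenius) norm, $\|\cdot\|$ is the spectral norm, and $(\cdot)^+$ is the Moore-Penrose inverse.

\subsection{Potential outcomes and assignment}

There are $n$ units. The fixed vector $y\in\mathbb R^{2n}$ lists the negated control outcomes and then the treatment outcomes, so the average treatment effect is $\delta=n^{-1}1'y$. The index $i$ runs over the $2n$ entries. Let $R_i\in\{0,1\}$ indicate that $y_i$ is observed, let $\pi_i:=\E[R_i]>0$, and let $\R$ and $\bpi$ be the corresponding diagonal matrices.

The \emph{design} is the joint law of the $R_i$. It is known and otherwise unrestricted, so a contrast between two exposure conditions in a network experiment is covered as well. An \emph{estimator} is any measurable, possibly randomized, function of $(\R,\R y)$. It may depend on the design and the covariates.

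Asymptotic statements refer to a sequence of designs and covariate matrices. They hold \emph{uniformly} if they hold along every sequence of outcome vectors in
\[
\Y:=\Big\{y:\ (2n)^{-1}\sum_i y_i^4\le 1\Big\}.
\]
Note that $|y|^2\le 2n$ on $\Y$.

\subsection{The Horvitz-Thompson estimator and its variance}

The HT estimator is $\dht:=n^{-1}1'\bpi^{-1}\R y$. Put
\[
W_i:=R_i/\pi_i-1,\qquad \dmat:=\E[WW'].
\]
Then $\dht-\delta=n^{-1}W'y$ and $\V(\dht)=n^{-2}y'\dmat y$. The diagonal entries are $d_{ii}=1/\pi_i-1$.

\section{Regression}\label{sec.regression}

This section defines the oracle and the three quantities, $p$, $\gamma$ and $\lambda$, in which the results are stated.

\subsection{Generalized regression estimators and the oracle}

Let $\x$ be any fixed $2n\times l$ matrix of stacked covariates. The generalized regression estimator with coefficient $\widehat b$ is $\dht-n^{-1}W'\x\widehat b$. Among fixed coefficients, its variance is minimized by
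\[
b^{opt}:=(\x'\dmat\x)^+\x'\dmat y .
\]
The resulting estimator is the oracle, $\dopt$.

\begin{definition}[Attaining the optimal variance]\label{def.attain}
A sequence of estimators $\widehat\delta$ ``attains the optimal variance'' if, for every $\kappa>0$,
\[
\limsup_{n\to\infty}\ \sup_{y\in\Y}\Big\{\E\big[\min\{n(\widehat\delta-\delta)^2,\kappa\}\big]-n\V(\dopt)\Big\}\le 0 .
\]
\end{definition}

The truncation makes this a statement about asymptotic variance. It is weaker than the corresponding statement about mean squared error, so an impossibility result for it covers both.

\subsection{Decomposing the weights}

The vector $\x'W$ is the realized covariate imbalance. The best linear predictor of $W$ from it, and the prediction error, are
\[
G:=\dmat\x(\x'\dmat\x)^+\x'W,\qquad U:=W-G .
\]
Both are observed. Define
\[
p:=\operatorname{rank}(\x'\dmat\x),\quad \gamma_i:=\V(G_i),\quad \gamma:=\max_i\gamma_i,\quad
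\dmat^\perp:=\E[UU'],\quad \lambda:=\|\dmat^\perp\| .
\]
All of these can be computed from $\x$ and the pairwise assignment probabilities. The ratio $\gamma_i/d_{ii}$ is the squared multiple correlation between $R_i$ and the imbalance. If $p=0$ the oracle is the HT estimator, so assume $p\ge1$, in which case $\gamma>0$.

\begin{lemma}\label{lem.decomp}
There are a random vector $S\in\mathbb R^p$ with $\E[SS']=\mathbf I$ and a fixed $2n\times p$ matrix $\amat$, with rows $a_i'$, such that $G=\amat S$, $\gamma_i=|a_i|^2$ and $\dmat=\amat\amat'+\dmat^\perp$. Moreover, $\x'U=0$ almost surely, and
\[
\dopt-\delta=n^{-1}U'y .
\]
\end{lemma}

\begin{proof}
The eigendecomposition of $\x'\dmat\x$ gives an $l\times p$ matrix $\mathbf g$ with $\mathbf g\mathbf g'=(\x'\dmat\x)^+$ and $\mathbf g'\x'\dmat\x\mathbf g=\mathbf I$. Set $S=\mathbf g'\x'W$ and $\amat=\dmat\x\mathbf g=\E[WS']$. Then $G=\amat S$ and $\E[US']=0$, which gives the decomposition of $\dmat$. The vector $\x'U=\{\mathbf I-(\x'\dmat\x)(\x'\dmat\x)^+\}\x'W$ has second moment zero. Finally, $W'\x b^{opt}=G'y$.
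\end{proof}

Thus $\V(\dopt)=n^{-2}y'\dmat^\perp y$, and $\lambda$ plays the role for the oracle that $\|\dmat\|$ plays for the HT estimator. The decomposition also gives
\begin{equation}\label{eq.basic}
\gamma_i\le 1/\pi_i,\qquad \sum_i\gamma_i\le p\|\dmat\|,\qquad \lambda\le\|\dmat\|\le\lambda+\sum_i\gamma_i .
\end{equation}
Because $\dmat^\perp\x=0$ and $\dmat^\perp\preceq\dmat$,
\begin{equation}\label{eq.perp}
\lambda\le\max\{v'\dmat v:\ |v|\le1,\ \x'v=0\}.
\end{equation}

\subsection{The 3HT and 2R estimators}

The 3HT coefficient replaces $y$ in $b^{opt}$ by $\bpi^{-1}\R y$. The 2R coefficient replaces it by $\x\widehat b^\pi+\bpi^{-1}\R(y-\x\widehat b^\pi)$, where $\widehat b^\pi$ is the WLS coefficient with weights $R_i/\pi_i$. Subtracting the oracle,
\begin{equation}\label{eq.old}
\widehat\delta^{3HT}-\dopt=-\frac1n\sum_iG_iW_iy_i,\qquad
\widehat\delta^{2R}-\dopt=-\frac1n\sum_iG_iW_i\,(y-\x\widehat b^\pi)_i .
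\end{equation}
Now $G_iW_i=G_i^2+G_iU_i$. The squares need not average out, and they can contribute an error of order $\|\dmat\|/n$. The next section removes them.

\section{Optimal Regression for Strongly Dependent Designs}\label{sec.optimal}

The estimator is defined in Section \ref{sec.fp}. A finite-sample bound follows in Section \ref{sec.finite}, the characterization in Section \ref{sec.iff}, and the sharpness results in Section \ref{sec.sharp}.

\subsection{The fixed-point estimator\\ (-or- Adjustment repeated without end)}\label{sec.fp}

Suppose that $b^{opt}$ is estimated by replacing each $y_i$ with $w_i^{(k)}R_iy_i/\pi_i$. The corresponding generalized regression estimator is $n^{-1}\sum_iw_i^{(k+1)}R_iy_i/\pi_i$, where
\begin{equation}\label{eq.recursion}
w_i^{(k+1)}=1-G_iw_i^{(k)} .
\end{equation}
The new weights can be used to estimate $b^{opt}$ again. The starting value $w_i^{(0)}=1$ gives the HT estimator, and one step gives 3HT. The fixed point is $1/(1+G_i)$.

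\begin{definition}[Fixed-point estimator]
Fix a floor $c\in(0,1/4]$. The ``updated probabilities'' and the ``fixed-point estimator'' are
\[
\widehat\pi_i:=\pi_i\max\{1+G_i,\ c\},\qquad \dfp:=n^{-1}\sum_i R_iy_i/\widehat\pi_i .
\]
\end{definition}

Write $Q_i:=R_i/\widehat\pi_i-1$ and $\Delta:=Q-U$, so that $\dfp-\dopt=n^{-1}\Delta'y$. Since $R_i/\pi_i=1+G_i+U_i$,
\begin{equation}\label{eq.identity}
Q_i=\frac{U_i}{1+G_i}\quad\text{and}\quad\Delta_i=-G_iQ_i\qquad\text{whenever }1+G_i\ge c .
\end{equation}
Every term now carries a factor $U_i$.

\subsection{A finite-sample bound}\label{sec.finite}

The remaining difficulty is that $U$ and $G$ are only uncorrelated, so nothing is known about $U$ conditional on $G$. The next lemma avoids conditioning by bounding the sum for all values of the imbalance at once. Writing a power series of inner products through tensor powers is a familiar device in kernel methods (e.g., Shalev-Shwartz, Shamir and Sridharan, 2011).

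\begin{lemma}\label{lem.series}
Let $v_i$ be fixed vectors or matrices of a common size, and let $f_i\in\mathbb R^p$ be fixed with $|f_i|\le\rho<1$. Then
\[
\E\Big[\sup_{|u|\le1}\Big|\sum_i\frac{U_iv_i}{1+f_i'u}\Big|^2\Big]\le\frac{\lambda}{(1-\rho)^2}\sum_i|v_i|^2 .
\]
\end{lemma}

\begin{proof}
Arrange the entries of each $v_i$ in a column. Let $f^{\otimes k}$ be the $k$-fold Kronecker power, and put $\mathbf T_k=\sum_iU_iv_i(f_i^{\otimes k})'$. For $|u|\le1$, the geometric series gives
\[
\sum_i\frac{U_iv_i}{1+f_i'u}=\sum_{k\ge0}(-1)^k\,\mathbf T_ku^{\otimes k}.
\]
As $|u^{\otimes k}|\le1$, the supremum of the norm is at most $\sum_k|\mathbf T_k|$. Each entry of $\mathbf T_k$ is a fixed linear combination of the $U_i$. Applying $\dmat^\perp\preceq\lambda\mathbf I$ to each entry and summing,
\[
\E|\mathbf T_k|^2\le\lambda\sum_i|v_i|^2|f_i|^{2k}\le\lambda\rho^{2k}\sum_i|v_i|^2 .
\]
Minkowski's inequality completes the proof.
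\end{proof}

\begin{theorem}\label{thm.finite}
For every design, every $\x$, every $y$ and every $t>0$,
\[
\Pr\big(|\dfp-\dopt|>t\big)\le4p\gamma+\frac{2}{nt}\Big(p\lambda\sum_i\gamma_iy_i^2\Big)^{1/2}.
\]
In particular, if $|y|^2=O(n)$ and $p\gamma\to0$, then $\dfp-\dopt=O_p\big(\sqrt{p\gamma}\,\sqrt{\lambda/n}\big)$.
\end{theorem}

\begin{proof}
Let $\mathcal E=\{\gamma|S|^2\le1/4\}$. Since $\E|S|^2=p$, Markov's inequality gives $\Pr(\mathcal E^c)\le4p\gamma$. On $\mathcal E$ every $|G_i|\le1/2$, so (\ref{eq.identity}) applies. Use Lemma \ref{lem.series} with $f_i=a_i/(2\sqrt\gamma)$ and $\rho=1/2$, and evaluate at $u=2\sqrt\gamma\,S$. For any fixed $v_i$,
\begin{equation}\label{eq.Q}
\E\Big[1_{\mathcal E}\Big|\sum_iQ_iv_i\Big|^2\Big]\le4\lambda\sum_i|v_i|^2 .
\end{equation}
For column vectors $v_i$ we have $\sum_i\Delta_iv_i=-(\sum_iQ_iv_ia_i')S$ on $\mathcal E$. The Cauchy-Schwarz inequality and (\ref{eq.Q}), applied to the matrices $v_ia_i'$, give
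\begin{equation}\label{eq.Delta}
\E\Big[1_{\mathcal E}\Big|\sum_i\Delta_iv_i\Big|\Big]\le2\Big(p\lambda\sum_i\gamma_i|v_i|^2\Big)^{1/2}.
\end{equation}
Take $v_i=y_i$ and apply Markov's inequality.
\end{proof}

\begin{remark}
The norm $\|\dmat\|$ does not appear. The distance to the oracle is smaller than the oracle's own worst-case standard error, which has order $\sqrt{\lambda/n}$, by the factor $\sqrt{p\gamma}$.
\end{remark}

\subsection{When the optimal variance can be attained}\label{sec.iff}

With a bounded number of covariates, the condition $\gamma\to0$ can be dispensed with, and a converse holds.

\vspace{2mm}
\noindent\textbf{Assumptions:}
\begin{enumerate}
\item (Positivity and dimension) $\min_i\pi_i\ge\pl$ for a constant $\pl>0$, and $p$ is bounded.
\item (Root-$n$ oracle) $\lambda$ is bounded.
\item (Overlap after updating) The set $B:=\{i:1+G_i<2c\}$ has $o_p(n^{1/3})$ elements.
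\end{enumerate}

Given Assumption 1, the usual condition $\|\dmat\|=O(1)$ implies the other two, by (\ref{eq.basic}) and Corollary \ref{cor.weak} below. No moment or eigenvalue conditions are placed on $\x$.

Two lemmas are needed. The first extends the series argument to large imbalances.

\begin{lemma}\label{lem.cover}
Suppose $\min_i\pi_i\ge\pl$. For every $y$ and $r>0$ there is a random variable $\Xi$ with
\[
\E[\Xi^2]\le(r/c)^2\,(1+4r\sqrt\gamma/c)^p\,\lambda\sum_i\gamma_iy_i^2
\]
such that, whenever $|S|\le r$,
\[
|\Delta'y|\le\Xi+\Big(\frac1{c\,\pl}+r\sqrt\gamma\Big)\sum_{i\in B}|y_i| .
\]
\end{lemma}

\begin{proof}
Put $\epsilon=c/(2\sqrt\gamma)$. By the standard volume bound, the ball of radius $r$ in $\mathbb R^p$ is covered by at most $(1+2r/\epsilon)^p$ balls of radius $\epsilon$. Call their centers $s_j$. Let $I_j=\{i:1+a_i's_j\ge3c/2\}$, a nonrandom set. For $i\in I_j$ define
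\[
f_{ij}=\frac{\epsilon a_i}{1+a_i's_j},\qquad v_{ij}=\frac{y_ia_i}{1+a_i's_j},\qquad\text{and let}\qquad
H_j=\sup_{|u|\le1}\Big|\sum_{i\in I_j}\frac{U_iv_{ij}}{1+f_{ij}'u}\Big| .
\]
Then $|f_{ij}|\le1/3$ and $|v_{ij}|\le2|y_i|\sqrt{\gamma_i}/(3c)$. Lemma \ref{lem.series} gives $\E[H_j^2]\le c^{-2}\lambda\sum_i\gamma_iy_i^2$. Hence $\Xi:=r\max_jH_j$ has the stated second moment.

Suppose $|S|\le r$, and choose $j$ with $|S-s_j|\le\epsilon$. Then $|G_i-a_i's_j|\le c/2$ for all $i$. For $i\in I_j$ this gives $1+G_i\ge c$. So by (\ref{eq.identity}), with $u=(S-s_j)/\epsilon$,
\[
\Big|\sum_{i\in I_j}\Delta_iy_i\Big|=\Big|S'\sum_{i\in I_j}\frac{U_iv_{ij}}{1+f_{ij}'u}\Big|\le\Xi .
\]
Every $i\notin I_j$ belongs to $B$, and for these $|\Delta_i|=|R_i/\widehat\pi_i-R_i/\pi_i+G_i|\le1/(c\pl)+r\sqrt\gamma$.
\end{proof}

The second lemma is a version of the bound of Godambe and Joshi (1965) that allows biased estimators and truncated loss.

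\begin{lemma}\label{lem.lower}
Under Assumptions 1 and 2, for every $\epsilon>0$ there is a $\kappa$ such that every sequence of estimators satisfies
\[
\sup_{y\in\Y}\Big\{\E\big[\min\{n(\widehat\delta-\delta)^2,\kappa\}\big]-n\V(\dopt)\Big\}\ge\frac1{2n}\sum_i\gamma_i-\epsilon-o(1).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app.proofs}.
\end{proof}

\begin{theorem}[Main result]\label{thm.main}
Under Assumptions 1--3, $\dfp-\delta=O_p(n^{-1/2})$ uniformly. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\dht$ is uniformly consistent;
\item[(ii)] $\|\dmat\|=o(n)$;
\item[(iii)] $\dfp-\dopt=o_p(n^{-1/2})$ uniformly;
\item[(iv)] $\dfp$ attains the optimal variance;
\item[(v)] some sequence of estimators attains the optimal variance.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y\in\Y$. By H\"older's inequality, Assumption 3 and (\ref{eq.basic}),
\[
\sum_{i\in B}|y_i|\le(\#B)^{3/4}(2n)^{1/4}=o_p(\sqrt n),\qquad
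\sum_i\gamma_iy_i^2\le\Big(2n\sum_i\gamma_i^2\Big)^{1/2}\le\big(2np\|\dmat\|/\pl\big)^{1/2}.
\]
Both $p$ and $\gamma$ are bounded, and $\Pr(|S|>r)\le p/r^2$. Lemma \ref{lem.cover} therefore gives, using Assumptions 1 and 3 only,
\begin{equation}\label{eq.rate}
\sqrt n\,(\dfp-\dopt)=O_p\big(\lambda^{1/2}(\|\dmat\|/n)^{1/4}\big)+o_p(1)\quad\text{uniformly.}
\end{equation}
We always have $\|\dmat\|\le\operatorname{tr}\dmat\le2n/\pl$ and $n\V(\dopt)\le2\lambda$. With Assumption 2, this proves the first claim.

\emph{(ii)$\Rightarrow$(iii).} This follows from (\ref{eq.rate}).

\emph{(iii)$\Rightarrow$(iv)$\Rightarrow$(v).} The function $u\mapsto\min\{u^2,\kappa\}$ is bounded and Lipschitz. So the truncated risks of $\dfp$ and $\dopt$ differ by $o(1)$ uniformly, and the latter is at most $n\V(\dopt)$. The second implication is trivial.

\emph{(v)$\Rightarrow$(ii).} Lemma \ref{lem.lower} forces $\sum_i\gamma_i=o(n)$, and $\|\dmat\|\le\lambda+\sum_i\gamma_i$.

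\emph{(ii)$\Rightarrow$(i).} On $\Y$, $\V(\dht)\le2\|\dmat\|/n$.

\emph{(i)$\Rightarrow$(ii).} Let $v$ be a leading unit eigenvector of $\dmat$. Since $\|\dmat\|v_i^2\le d_{ii}\le1/\pl$, the vector $y=(\pl\|\dmat\|)^{1/2}v$ has entries in $[-1,1]$. For this $y$ the HT error is bounded by $2/\pl$, so consistency forces its variance to zero. That variance is $\pl\|\dmat\|^2/n^2$.
\end{proof}

Assumption 3 and condition (ii) both follow from a condition on pairwise probabilities that does not involve the covariates. Let $\nu(\eta):=\max_i\#\{j:|d_{ij}|>\eta\}$.

\begin{corollary}\label{cor.weak}
Suppose that Assumption 1 holds and that $\nu(\eta)=o(n^{1/3})$ for each fixed $\eta>0$. Then Assumption 3 holds, $\|\dmat\|=o(n)$, and
\[
\dfp-\dopt=o_p\big(\sqrt{(1+\lambda)/n}\big)\quad\text{uniformly.}
\]
The condition on $\nu$ holds if the largest absolute correlation between indicators of different units tends to zero. It also holds if $\|\dmat\|=o(n^{1/3})$.
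\end{corollary}

\begin{proof}
All entries satisfy $|d_{ij}|\le1/\pl$. Bounding the spectral norm by the largest absolute row sum, every principal submatrix satisfies
\[
\|\dmat_{JJ}\|\le\nu(\eta)/\pl+\eta\,\#J .
\]
Taking $J$ to be all entries and $\eta$ small shows that $\|\dmat\|=o(n)$.

Next fix $\epsilon>0$ and take $J=\{i:\gamma_i>\epsilon\}$. The matrix $(\amat\amat')_{JJ}\preceq\dmat_{JJ}$ has rank at most $p$, so comparing traces gives $\epsilon\,\#J\le p\|\dmat_{JJ}\|$. Choosing a fixed $\eta\le\epsilon/(2p)$ yields $\#J\le2p\,\nu(\eta)/(\pl\epsilon)=o(n^{1/3})$. If $\epsilon|S|^2\le1/4$, then $1+G_i\ge1/2\ge2c$ for all $i\notin J$, so $B\subseteq J$. This event has probability at least $1-4p\epsilon$. As $\epsilon$ is arbitrary, Assumption 3 holds, and (\ref{eq.rate}) gives the displayed rate.

If correlations between different units vanish, then $\nu(\eta)\le2$ eventually. In general, $\sum_jd_{ij}^2\le\|\dmat\|d_{ii}$ gives $\nu(\eta)\le\|\dmat\|/(\pl\eta^2)$.
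\end{proof}

\begin{remark}[A faster rate without any measured covariate]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\dmat$, and fix $k$. The first $k$ eigenvectors are known and can be placed in $\x$. Then $\lambda\le\mu_{k+1}$ by (\ref{eq.perp}). For every design covered by Corollary \ref{cor.weak}, it follows that $\dfp-\delta=O_p(\sqrt{(1+\mu_{k+1})/n})$. The corresponding rate in Chang (2023, Theorem 1) is $\sqrt{\mu_1/n}$.
\end{remark}

\subsection{The conditions cannot be weakened}\label{sec.sharp}

The first result shows that the exponent $1/3$ is exact.

\begin{theorem}
Theorem \ref{thm.main} fails if $o_p(n^{1/3})$ is replaced by $O_p(n^{1/3})$ in Assumption 3: condition (ii) can then hold while no estimator attains the optimal variance.
\end{theorem}

\begin{proof}
Assign one cluster of $m=\lceil n^{1/3}\rceil$ units by a single fair coin, and all other units by independent fair coins. Let $\x$ be the indicator of the cluster's treatment entries. Then $G=W$ on the cluster and $G=0$ elsewhere. Hence $\lambda\le2$, $\|\dmat\|=2m$ and $\#B=m$.

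Let the cluster's treatment outcomes all equal $(n/m)^{1/4}$, or all equal $-(n/m)^{1/4}$, and let every other outcome be zero. Both vectors lie in $\Y$, and the oracle is exact for both. Their treatment effects are $\pm(m/n)^{3/4}$, at least $n^{-1/2}$ in magnitude. With probability $1/2$ they produce the same data. So, for one of them, any estimator errs by at least $n^{-1/2}$ with probability at least $1/4$.
\end{proof}

The second shows that the rate in Theorem \ref{thm.finite} is minimax over designs, jointly in $n$, $p$, $\gamma$ and $\lambda$, on the stated range.

\begin{theorem}\label{thm.minimax}
Let $n=pmr$ for positive integers with $m\ge\max\{p,2\}$. Let $\theta\in(0,1/2]$ be such that $(1+\theta)m/2$ is an integer. There are a two-arm design with all $\pi_i=1/2$ and a covariate matrix with
\[
\operatorname{rank}(\x'\dmat\x)=p,\qquad \gamma=\theta^2,\qquad r\le\lambda\le4r,
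\]
that have the following property. For every estimator there is a $y\in\Y$ for which $\dopt=\delta$ with probability one and
\[
\Pr\Big(|\widehat\delta-\delta|\ge\tfrac18\sqrt{p\gamma\lambda/n}\Big)\ge\tfrac25 .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app.proofs}.
\end{proof}

\begin{remark}
Take $r=1$, let $p\to\infty$ as slowly as desired, and let $\theta^2$ have order $1/p$. In the design constructed, $B$ is empty and $\|\dmat\|\le4+2n\theta^2=o(n)$, yet no estimator attains the optimal variance. So $p\gamma\to0$ cannot be relaxed to $p\gamma=O(1)$ as a condition for matching the oracle, and the bound on $p$ cannot be dropped from Theorem \ref{thm.main}.
\end{remark}

\subsection{Conclusions about the fixed-point estimator}

Under Assumptions 1--3, $\dfp$ attains the optimal variance whenever any estimator does, and it uses no more information about the design than 3HT does. Three limits should be noted. The estimator is not exactly unbiased, and its guarantees concern asymptotic variance and not untruncated mean squared error. Assumption 2 and the necessity statement are uniform over outcomes, whereas Middleton's assumptions refer to a single outcome sequence. Finally, particular designs can support more covariates than the worst case allows, as Lu, Yang and Wang (2025) show for complete randomization.

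\section{Weighted Least Squares and Variance Bound Estimation}\label{sec.variance}

Like 3HT, $\dfp$ is not invariant to shifts in the outcomes. This section restores invariance by using the updated probabilities as regression weights, and then builds intervals from the residuals.

\subsection{WLS with updated probabilities}

\begin{definition}[Fixed-point WLS estimator]
Let $\widehat b$ minimize $\sum_i(R_i/\widehat\pi_i)(y-\x b)_i^2$, and let $\widehat e=y-\x\widehat b$. The ``fixed-point WLS estimator'' is
\[
\dwls:=n^{-1}1'\x\widehat b+n^{-1}\sum_iR_i\widehat e_i/\widehat\pi_i .
\]
\end{definition}

When the fitted values are unique, adding a combination of the columns of $\x$ to $y$ leaves the error of $\dwls$ unchanged. If $\x$ has an intercept for each arm and its other columns are centered within arms, then the second term vanishes and $\dwls$ is the difference of the fitted intercepts.

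Let $\mathbf z$, with rows $z_i'$, be an orthonormal basis for the column space of $\x$. Write $h:=\max_i|z_i|^2$ for the largest leverage and $e:=y-\mathbf z\mathbf z'y$ for the population residual.

\begin{theorem}\label{thm.wls}
For every design, every $\x$, every $y$ and every $t>0$,
\[
\Pr\big(|\dwls-\dopt|>t\big)\le4p\gamma+32\lambda lh+\frac{4\sqrt{p\gamma\lambda}\,|e|}{nt}.
\]
\end{theorem}

\begin{proof}
Put $\mathbf M=\sum_iQ_iz_iz_i'$ and $L=\sum_iQ_iz_ie_i$. By (\ref{eq.Q}),
\begin{equation}\label{eq.ML}
\E[1_{\mathcal E}|\mathbf M|^2]\le4\lambda lh,\qquad \E[1_{\mathcal E}|L|^2]\le4\lambda h|e|^2 .
\end{equation}
So, except with probability at most $4p\gamma+32\lambda lh$, the event $\mathcal E$ occurs, $|\mathbf M|\le1/2$ and $|L|\le|e|/(2\sqrt l)$. The normal equations then give $\widehat e=e-\mathbf z(\mathbf I+\mathbf M)^{-1}L$.

Now $n(\dwls-\delta)=Q'\widehat e$. Also $n(\dopt-\delta)=U'\widehat e$, because $\x'U=0$. Hence
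\[
n|\dwls-\dopt|=|\Delta'\widehat e|\le|\Delta'e|+|\mathbf z'\Delta|\,|e|/\sqrt l .
\]
By (\ref{eq.Delta}), each term on the right, multiplied by $1_{\mathcal E}$, has expectation at most $2\sqrt{p\gamma\lambda}\,|e|$. Apply Markov's inequality.
\end{proof}

\subsection{Estimating a variance bound}

A bound on $\dmat$ would inherit its diverging eigenvalues, so the matrix to bound is $\dmat^\perp$. Choose fixed $\omega_i$ with $\operatorname{diag}(\omega)\succeq\dmat^\perp$, and put $\overline\omega=\max_i\omega_i$, which is at least $\lambda$. The choice $\omega_i=\lambda$ is always available. Since $U'y=U'e$,
\[
\V(\dopt)\le\widetilde\V:=n^{-2}\sum_i\omega_ie_i^2,\qquad\text{which is estimated by}\qquad
\widehat\V:=n^{-2}\sum_i\omega_iR_i\widehat e_i^{\,2}/\widehat\pi_i .
\]

\begin{theorem}
Suppose that $\widetilde\V>0$, that $\overline\omega|e|^2=O(n^2\widetilde\V)$, and that $p\gamma$, $\lambda lh$ and $\lambda\sum_ie_i^4/|e|^4$ tend to zero. Then $\widehat\V/\widetilde\V\to1$ in probability. For each $t>0$, the interval $\dwls\pm t\widehat\V^{1/2}$ has asymptotic coverage at least $1-t^{-2}$. If the standardized oracle is asymptotically standard normal, the asymptotic coverage is at least $2\Phi(t)-1$.
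\end{theorem}

\begin{proof}
By (\ref{eq.Q}),
\[
\sum_i\omega_iR_ie_i^2/\widehat\pi_i-n^2\widetilde\V=\sum_iQ_i\omega_ie_i^2
=O_p\Big(\overline\omega\Big(\lambda\sum_ie_i^4\Big)^{1/2}\Big)=o_p(n^2\widetilde\V).
\]
By (\ref{eq.ML}), with probability tending to one,
\[
\sum_i\omega_iR_i(\widehat e_i-e_i)^2/\widehat\pi_i\le\overline\omega\,L'(\mathbf I+\mathbf M)^{-1}L\le2\overline\omega|L|^2=o_p(n^2\widetilde\V).
\]
The triangle inequality for the weighted Euclidean seminorm gives $\widehat\V/\widetilde\V\to1$. Theorem \ref{thm.wls} and $\lambda\le\overline\omega$ give $\dwls-\dopt=o_p(\widetilde\V^{1/2})$. The coverage statements follow from $\V(\dopt)\le\widetilde\V$, with Chebyshev's inequality or the normal limit applied to $\dopt$.
\end{proof}

\section{Optimal Regression for Two Strongly Dependent Designs}\label{sec.designs}

In the first design every estimator can be computed exactly. In the second, the source of dependence need not be observed. In both, $Z_j\in\{-1,1\}$ is the treatment sign of unit $j$ and every $\pi_i=1/2$, so that $W=(-Z,Z)$ in stacked form.

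\subsection{Random saturation: 3HT and 2R lose the root-$n$ rate}

Let $n=3m$ with $m$ even, and let a covariate $s_j\in\{-1,0,1\}$ divide the units into three strata of size $m$. Fix $\theta\in(0,1/2]$ with $(1+\theta)m/2$ an integer. Draw a fair sign $S$. Then, independently across strata, treat a fraction $(1+\theta Ss)/2$ of stratum $s$ by complete randomization. Let $\x$ contain an intercept and a slope on $s$ for each arm.

The sum of the $Z_j$ over stratum $s$ is $m\theta Ss$, so $\x'W$ is a fixed vector times $S$. Therefore
\[
p=1,\qquad G=\theta S\,(-s,s),\qquad\gamma=\theta^2 .
\]
Given $S$, the covariance matrix of $Z$ has norm at most $m/(m-1)$. Thus $\lambda\le4$ and $4m\theta^2\le\|\dmat\|\le4+4m\theta^2$. The set $B$ is empty. By Theorem \ref{thm.main}, $\dfp$ is uniformly root-$n$ consistent for every sequence $\theta$, and it attains the optimal variance if $\theta\to0$.

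\begin{theorem}
Let unit $j$ have treatment outcome $q_j:=s_j^2-2/3$ and control outcome $-q_j$. Then $\dopt=\dfp=\delta=0$, whereas for every assignment
\[
\widehat\delta^{3HT}=-\frac{4\theta^2}{9},\qquad\widehat\delta^{2R}=-\frac{4\theta^2}{9-6\theta^2}.
\]
\end{theorem}

\begin{proof}
Here $y=(q,q)$, so $\delta=0$ and $U'y=0$. The updated probability $\widehat\pi_i$ is the realized fraction of its stratum assigned to its arm. So $\dfp$ is exact for outcomes that depend only on stratum and arm.

Both entries of unit $j$ have $G_iW_i=\theta Ss_jZ_j$. If the two entries of a stacked vector $u$ for unit $j$ sum to $F(s_j)$, it follows that
\[
n^{-1}\sum_iG_iW_iu_i=\theta^2\{F(1)+F(-1)\}/3 .
\]
For $u=y$ we have $F(\pm1)=2/3$, and (\ref{eq.old}) gives the value of 3HT.

For 2R, regress $q$ on $(1,s)$ with stratum weights $1\pm\theta Ss$, one sign for each arm. The slopes are $\pm\theta S/(3-2\theta^2)$, and both intercepts equal $-2\theta^2/(9-6\theta^2)$. The residuals therefore have $F(\pm1)=2/(3-2\theta^2)$, and (\ref{eq.old}) applies again.
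\end{proof}

So whenever $\sqrt n\ll\|\dmat\|\ll n$ in this design, $\dfp$ is optimal while neither 3HT nor 2R is root-$n$ consistent. Their errors vanish as slowly as $\theta^2$ does.

\begin{remark}[No finite number of steps suffices]
After $k$ steps of (\ref{eq.recursion}), $w_i^{(k)}=\{1-(-G_i)^{k+1}\}/(1+G_i)$. Let $y$ be the indicator of the treatment entries in stratum $s=1$. The oracle is exact, and the $k$-step estimator errs by $\theta^{k+1}/3$ in absolute value. If $\theta$ has order $1/\log n$, no fixed $k$ gives even a polynomial rate.
\end{remark}

\subsection{Threshold assignment with a common shock}

Let $Z_j$ be the sign of the $j$th coordinate of a centered Gaussian vector with correlation matrix $\Sigma=\phi\phi'+\Sigma_0$. Here $\phi$ holds the loadings on a common shock, and $\Sigma_0\succeq0$ describes any further dependence, for example between neighbors. Write $\circ$ for elementwise products and powers.

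\begin{theorem}\label{thm.threshold}
Suppose that $\|\Sigma_0\|=O(1)$ and $\max_j|\phi_j|\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Let $\x$ have a bounded number of columns, among them $(-\phi^{\circ k},\phi^{\circ k})$ for each odd $k<1/(2\epsilon)$. Then $\dfp$ is uniformly root-$n$ consistent and attains the optimal variance.
\end{theorem}

\begin{proof}
See Appendix \ref{app.proofs}.
\end{proof}

In this design $\|\dmat\|\ge|\phi|^2$, so the worst-case rate of the HT estimator can be as slow as $n^{-\epsilon}$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.
\item Coquet, F. and Lesage, \'E. (2012). Conditional inference with a complex sampling: exact computations and Monte Carlo estimations. arXiv:1201.1490.
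\item Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40, 180--193.
\item Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Annals of Mathematical Statistics} 36, 1707--1722.
\item Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics} 50, 2334--2358.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.
\item Lu, X., Li, H. and Liu, H. (2024). Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205.
\item Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Annals of Statistics} 53, 1535--1558.
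\item Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.
\item Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review} 55, 191--202.
\item Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing} 40, 1623--1646.
\item Sudijono, T., Lei, L., Masoero, L., Vijaykumar, S., Imbens, G. and McQueen, J. (2026). Regression adjustments for double randomization in two-sided marketplaces. arXiv:2603.19480.
\item Till\'e, Y. (1998). Estimation in surveys using conditional inclusion probabilities: simple random sampling. \emph{International Statistical Review} 66(3).
\item Till\'e, Y. (1999). Estimation in surveys using conditional inclusion probabilities: complex design. \emph{Survey Methodology} 25, 57--66.
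\item Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
\end{list}}

\appendix

\section{Notation Index}

\begin{center}
\begin{tabular}{|c|l|}\hline
$W$, $\dmat$ & Centered HT weights and their covariance matrix\\
$S$, $p$ & Standardized covariate imbalance and its dimension\\
$G=\amat S$ & Best linear predictor of $W$ from the imbalance\\
$\gamma_i$, $\gamma$ & Variance of $G_i$ and its maximum over $i$\\
$U$, $\dmat^\perp$, $\lambda$ & $W-G$, its covariance matrix, and the norm of that matrix\\
$\widehat\pi_i$, $c$ & Updated probability and its floor relative to $\pi_i$\\
$Q$, $\Delta$ & Centered updated weights, and $Q-U$\\
$B$ & Entries with $1+G_i<2c$\\
$e$, $h$ & Population least squares residual and largest leverage\\ \hline
\end{tabular}
\end{center}

\section{Supplementary Proofs}\label{app.proofs}

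The first two proofs use Anderson's inequality in one dimension: if $N$ is a centered normal variable and $u$ is a constant, then $\Pr(|N+u|\ge t)\ge\Pr(|N|\ge t)$ for all $t$.

\begin{proof}[Proof of Lemma \ref{lem.lower}]
Fix $T>0$ and put $v_i=(1-\pi_i)/\pi_i$. Independently of the assignment, draw
\[
y_i=2^{-1/2}(\zeta_i+\vartheta v_i),
\]
where $\zeta_i\sim N(0,1)$ and $\vartheta\sim N(0,T/n)$ are independent. Then $(2n)^{-1}\sum_iy_i^4\to3/4$ in probability, so $\Pr(y\in\Y)\to1$.

Given $(\R,\R y)$, the variable $\vartheta$ is normal with variance $(n/T+\sum_iR_iv_i^2)^{-1}$. The unobserved $\zeta_i$ remain standard normal, independent of each other and of $\vartheta$. So $\sqrt n\,\delta$ is conditionally normal with variance
\[
\sigma_R^2=\frac1{2n}\Bigg[\sum_i(1-R_i)+\frac{\big(\sum_i(1-R_i)v_i\big)^2}{n/T+\sum_iR_iv_i^2}\Bigg]\le C_T:=1+2T/\pl^2 .
\]
By Anderson's inequality and $\min\{u^2,\kappa\}\ge u^2-u^4/\kappa$, the truncated risk of any estimator, averaged over the prior, is at least $\E[\sigma_R^2]-3C_T^2/\kappa$.

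Both $\sum_i(1-R_i)v_i$ and $\sum_iR_iv_i^2$ have expectation $g:=\sum_i(1-\pi_i)^2/\pi_i$. The map $(u,w)\mapsto u^2/w$ is convex for $w>0$, and $g^2/(n/T+g)\ge g-n/T$. Jensen's inequality gives
\[
\E[\sigma_R^2]\ge\frac1{2n}\Big[\sum_i(1-\pi_i)+g-\frac nT\Big]=\frac{\operatorname{tr}\dmat}{2n}-\frac1{2T}.
\]
On the other hand, the prior mean of $n\V(\dopt)=n^{-1}y'\dmat^\perp y$ is
\[
\frac1{2n}\Big[\operatorname{tr}\dmat^\perp+\frac Tn\,v'\dmat^\perp v\Big]\le\frac{\operatorname{tr}\dmat^\perp}{2n}+\frac{T\lambda}{n\pl^2}.
\]
Since $\operatorname{tr}\dmat-\operatorname{tr}\dmat^\perp=\sum_i\gamma_i$, the expression in braces in the lemma has prior mean at least
\[
\frac1{2n}\sum_i\gamma_i-\frac1{2T}-\frac{3C_T^2}{\kappa}-o(1).
\]
That expression is at most $\kappa$ for all $y$, and it is nonnegative at $y=0\in\Y$. Its prior mean is therefore at most its supremum over $\Y$ plus $\kappa\Pr(y\notin\Y)$. Take $T=1/\epsilon$ and $\kappa=6C_T^2/\epsilon$.
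\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.minimax}]
\emph{The design.} Arrange the units in a $p\times m$ table with $r$ units per cell. Let $A_1,\dots,A_p$ be independent fair signs. Independently, let $C$ be uniform over the vectors in $\{-1,1\}^m$ whose entries average $\theta$. Units in cell $(j,k)$ receive the treatment sign $A_jC_k$. Let column $j$ of $\x$ indicate the treatment entries of row $j$.

Then $\x'W=rm\theta A$, so the rank is $p$ and we may take $S=A$. On the treatment entries of cell $(j,k)$,
\[
G_i=\theta A_j,\qquad U_i=A_j(C_k-\theta),
\]
with opposite signs on the control entries. Thus $\gamma=\theta^2$. The entries of $U$ in different rows are uncorrelated, and the covariance matrix of $C$ has norm $(1-\theta^2)m/(m-1)$. Hence $\lambda=2r(1-\theta^2)m/(m-1)$, which lies in $[r,4r]$.

\emph{The outcomes.} Give the units in cell $(j,k)$ the treatment outcome $\alpha_j+\beta_k$ and the control outcome $\alpha_j-\beta_k$. Then $\delta=2m^{-1}\sum_k\beta_k$, and
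\[
U'y=2r\sum_jA_j\alpha_j\sum_k(C_k-\theta)=0,
\]
so the oracle is exact. Draw all $\alpha_j$ and $\beta_k$ independently from $N(0,1/8)$. Each $\E[y_i^4]=3/16$, so $\Pr(y\notin\Y)\le3/16$.

\emph{An unobserved direction.} The observed outcomes are $\alpha_j+A_jC_k\beta_k$. They do not change when a multiple of $(-A,C)$ is added to $(\alpha,\beta)$. Write
\[
(\alpha,\beta)=\tau\,(-A,C)+\psi,\qquad\psi\perp(-A,C).
\]
Then $\tau\sim N\big(0,1/\{8(p+m)\}\big)$ is independent of $(A,C,\psi)$. The data are a function of $(A,C,\psi)$, while $\delta$ equals $2\theta\tau$ plus a function of $\psi$. By Anderson's inequality, any estimator satisfies
\[
\Pr\Big(|\widehat\delta-\delta|\ge\frac{\theta}{\sqrt{8(p+m)}}\Big)\ge2\{1-\Phi(1/2)\}>0.61
\]
under the prior and the design jointly. Because $p\le m$ and $\lambda\le4r$,
\[
\frac{\theta}{\sqrt{8(p+m)}}\ge\frac{\theta}{4\sqrt m}=\frac14\sqrt{\frac{p\gamma r}{n}}\ge\frac18\sqrt{\frac{p\gamma\lambda}{n}} .
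\]
Since $0.61-3/16>2/5$, some $y\in\Y$ of the above form has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.threshold}]
By Sheppard's formula, $\E[ZZ']$ is the elementwise image of $\Sigma$ under $u\mapsto\arcsin(u)/\arcsin(1)$. So $\E[ZZ']=\sum_{k\text{ odd}}c_k\Sigma^{\circ k}$, where $c_k\ge0$, $\sum_kc_k=1$ and $c_1>1/2$. Telescoping,
\[
\Sigma^{\circ k}-(\phi\phi')^{\circ k}=\sum_{j=0}^{k-1}\Sigma_0\circ\Sigma^{\circ(k-1-j)}\circ(\phi\phi')^{\circ j}.
\]
Schur's inequality states that $\|\mathbf u\circ\mathbf v\|\le\|\mathbf u\|\max_jv_{jj}$ for positive semi-definite $\mathbf u$ and $\mathbf v$. The right side therefore has norm at most $\|\Sigma_0\|/(1-n^{-2\epsilon})$. Also, $\|(\phi\phi')^{\circ k}\|\le n^{1-2k\epsilon}\le1$ for $k\ge1/(2\epsilon)$. Hence
\[
\E[ZZ']=\sum_{k\text{ odd},\ k<1/(2\epsilon)}c_k\,\phi^{\circ k}(\phi^{\circ k})'+\mathbf r,\qquad\|\mathbf r\|=O(1).
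\]
As $W=(-Z,Z)$, inequality (\ref{eq.perp}) gives $\lambda\le2\|\mathbf r\|$. The entries of the finite sum are at most $n^{-2\epsilon}$ in magnitude. Each row of $\mathbf r$ has at most $4\|\mathbf r\|^2/\eta^2$ entries exceeding $\eta/2$ in magnitude. So $\nu(\eta)=O(1)$ for each $\eta>0$, and Corollary \ref{cor.weak} and Theorem \ref{thm.main} apply.
\end{proof}

\end{document}
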